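\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rt}{\widetilde r}

\title{Stochastic Gradient Descent for Operator Learning:\\ Short Proofs of the Convergence Rates and Minimax Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Shi established convergence rates and minimax lower bounds for learning a linear operator between Hilbert spaces by stochastic gradient descent (SGD). This paper gives short, self-contained proofs of these results at full strength. All the upper bounds, including those for nonlinear targets, follow from one scalar inequality: along each eigenvector of the covariance operator, the new error is at most a convex combination of the old error and a multiple of the step size. All the lower bounds follow from one test between two Gaussian means. They need no packing, no information inequality and no random-matrix tail bound. The proofs also allow larger step sizes and remove several logarithmic factors.
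\end{abstract}

\section{Introduction}\label{sec:intro}

Operator learning seeks to recover a map between infinite-dimensional spaces from samples of its inputs and outputs. Solution maps of partial differential equations and regression with functional responses are standard examples. Some methods parameterize the map by a neural network \cite{kovachki,lu}, and others place it in a vector-valued reproducing kernel Hilbert space \cite{kadri,micchelli}. The basic statistical model behind the kernel approach, studied as an inverse problem in \cite{mollenhauer}, is
\begin{equation}\label{linear}
y=S^\dagger x+\epsilon .
\end{equation}
Here $x$ and $y$ take values in real separable Hilbert spaces $\cH_1$ and $\cH_2$, and $S^\dagger$ belongs to the space $\cB(\cH_1,\cH_2)$ of bounded linear operators. The input satisfies $\be\|x\|^2\le1$. The noise has mean zero, is independent of $x$, and has $\sigma^2=\be\|\epsilon\|^2<\infty$.

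Write $f\otimes e=\langle e,\cdot\rangle f$. Given independent copies $(x_t,y_t)$ of $(x,y)$, SGD computes
\begin{equation}\label{sgd}
S_1=0,\qquad S_{t+1}=S_t-\eta_t(S_tx_t-y_t)\otimes x_t,\qquad 1\le t\le T.
\end{equation}
With $\cE(S)=\be\|y-Sx\|^2$, its accuracy is measured by the prediction error $\cE(S_{T+1})-\cE(S^\dagger)$ and by the Hilbert--Schmidt estimation error $\|S_{T+1}-S^\dagger\|_\HS^2$.

Yang and Shi \cite[Theorems 2.2--2.10]{YS} bounded both errors for decaying and for constant step sizes, proved minimax lower bounds, and extended the upper bounds to nonlinear targets. Their upper bounds follow the route taken for scalar responses in \cite{GGS}. It passes through a martingale decomposition, norm bounds for operator products, and estimates of the sums $\sum_t\eta_t^2/(1+(\sum_{j>t}\eta_j)^v)$ in several ranges of $v$. Each type of step size needs its own stability proof. Their lower bounds use a Fano-type theorem and two packings, one of which consists of square sign matrices whose norms are controlled by a net argument. We know of no other proof of these theorems in their full generality.

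For scalar responses, another line of work follows the second moments of the iterates, and we borrow from it. Varre, Pillaud-Vivien and Flammarion \cite{varre} derive a recursion along the eigenvectors of the covariance for noiseless constant-step SGD. Meterez et al.\ \cite{meterez} use such a recursion to simplify the analysis of averaged constant-step SGD in \cite{zou}, and theirs is the closest simplified treatment known to us. A uniform bound of order $\eta$ on the variance part of the error appears in \cite{jain,ge}, and it is fed back into the recursion in \cite{zou,meterez}. These works treat the bias part by a separate argument. So does the last-iterate analysis of \cite{wu}, which requires a logarithmically small initial step. Stability for constant steps can also be obtained by a renewal argument, as in \cite[Appendix B.2]{wang}. Cutting a run at half time is a standard device; see \cite{BM}.

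This paper reproves all nine theorems of Yang and Shi by means of two simplifications.
\begin{itemize}
\item We read the recursion for the \emph{whole} error along an eigenvector as a convex combination. One short induction then gives stability for both types of step size and for linear and nonlinear targets. There is no martingale or bias--variance decomposition, and the only step-size sum left in the bounds is $\sum_t\eta_t^2$.
\item We keep the flat spectrum and the sign matrices of \cite{YS}, but test the signs one at a time, which is Assouad's method \cite{assouad,tsybakov}. As in \cite{jin,YS}, the noise is spread over $d$ output directions. The resulting bound does not depend on $d$. We may therefore take $d$ very large, and the law of large numbers replaces both the net argument and the matrix packing.
\end{itemize}
No result from the works above is used in the proofs.

Section \ref{sec:main} states the assumptions and the theorems. Section \ref{sec:basic} contains the basic estimates, Section \ref{sec:upper} derives the upper bounds, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:discussion} answers a question left open in \cite{GGS,YS}. The Appendix checks that our step-size condition covers those of \cite{YS}.

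\section{Main Results}\label{sec:main}

The operator $L_C=\be[x\otimes x]$ is self-adjoint and nonnegative, with $\Tr(L_C)=\be\|x\|^2\le1$. For an operator, $\|\cdot\|$ is the operator norm.

\subsection{Regularity Assumptions}

The following four assumptions are those of \cite{YS}.

\begin{assumption}[Weak regularity]\label{weak}
$S^\dagger=JL_C^r$, where $r>0$ and $J$ is bounded.
\end{assumption}

\begin{assumption}[Strong regularity]\label{strong}
$S^\dagger=\widetilde JL_C^{\rt}$, where $\rt>0$ and $\widetilde J$ is Hilbert--Schmidt.
\end{assumption}

\begin{assumption}[Spectral decay]\label{decay}
$\Tr(L_C^s)\le Q$, where $0<s\le1$ and $Q<\infty$.
\end{assumption}

\begin{assumption}[Moment condition]\label{moment}
There is $c>0$ such that $\be\|Ax\|^4\le c\,(\be\|Ax\|^2)^2$ for all $A\in\cB(\cH_1,\cH_i)$, $i=1,2$.
\end{assumption}

To treat the two regularity conditions together, set
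\begin{equation}\label{bB}
(b,B)=
\begin{cases}
(2r-s,\ Q\|J\|^2)&\text{under Assumption \ref{weak}},\\
(2\rt,\ \|\widetilde J\|_\HS^2)&\text{under Assumption \ref{strong}}.
\end{cases}
\end{equation}
In both cases $b>-1$.

\subsection{Upper Bounds on Convergence Rates}

For $0<\theta<1$ and $1\le t\le T$, the \emph{decaying} step sizes are $\eta_t=\eta_*t^{-\theta}$ and the \emph{constant} step sizes are $\eta_t=\eta_*(T+1)^{-\theta}$. Our only restriction on the prefactor is
\begin{equation}\label{step}
0<\eta_*\le\frac1{2c}.
\end{equation}
In the next two theorems, $T\ge2$ and $C$ depends only on $b,B,s,Q,c,\sigma$ and $\eta_*$.

\begin{theorem}\label{thm:pred}
Suppose that Assumption \ref{weak} or \ref{strong} holds, together with Assumptions \ref{decay} and \ref{moment} and condition \eqref{step}.
\begin{enumerate}
\item[(1)] For decaying step sizes with $\theta=\min\{\frac{b+1}{b+2},\frac{2-s}{3-s}\}$,
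\[
\be[\cE(S_{T+1})-\cE(S^\dagger)]\le C
\begin{cases}
(T+1)^{-1/2}\log(T+1),&\text{if }s=1\text{ and }\theta=\frac12,\\
(T+1)^{-\theta},&\text{otherwise.}
\end{cases}
\]
\item[(2)] For constant step sizes with $\theta=\frac{b+1}{b+2}$,
\[
\be[\cE(S_{T+1})-\cE(S^\dagger)]\le C(T+1)^{-\theta}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:est}
Suppose that Assumptions \ref{strong}, \ref{decay} and \ref{moment} and condition \eqref{step} hold.
\begin{enumerate}
\item[(1)] For $s<1$ and decaying step sizes with $\theta=\min\{\frac{2\rt+s}{1+2\rt+s},\frac12\}$,
\[
\be\|S_{T+1}-S^\dagger\|_\HS^2\le C
\begin{cases}
(T+1)^{-\frac{2\rt}{1+2\rt+s}},&\text{if }2\rt<1-s,\\
(T+1)^{-\frac{1-s}{2}}\log(T+1),&\text{if }2\rt\ge1-s.
\end{cases}
\]
\item[(2)] For $s\le1$ and constant step sizes with $\theta=\frac{2\rt+s}{1+2\rt+s}$,
\[
\be\|S_{T+1}-S^\dagger\|_\HS^2\le C(T+1)^{-\frac{2\rt}{1+2\rt+s}}.
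\]
\end{enumerate}
\end{theorem}

\subsection{Minimax Lower Bounds}

Fix $\sigma,r,\rt,R,Q>0$, $0<s\le1$ and $c\ge3$. Consider the laws $\rho$ of $(x,y)$ that follow model \eqref{linear} with this $\sigma$ and satisfy Assumptions \ref{decay} and \ref{moment}. Let $\cP$ consist of those that satisfy Assumption \ref{weak} with $\|J\|\le R$. Let $\widetilde\cP$ consist of those that satisfy Assumption \ref{strong} with $\|\widetilde J\|_\HS\le R$. An estimator $S_\bz$ is a measurable function of a sample $\bz\sim\rho^{\otimes T}$ with values in $\cB(\cH_1,\cH_2)$.

\begin{theorem}\label{thm:lower}
Let $\dim\cH_1=\infty$. There are $\gamma>0$ and $T_0$, depending only on the fixed parameters, such that the following hold for every $T\ge T_0$ and every estimator $S_\bz$.
\begin{enumerate}
\item[(1)] If $\dim\cH_2=\infty$, then
\[
\sup_{\rho\in\cP}\bp\Big(\cE(S_\bz)-\cE(S^\dagger)\ge\gamma T^{-\frac{1+2r-s}{1+2r}}\Big)\ge\frac14 .
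\]
\item[(2)] If $\cH_2\ne\{0\}$, then
\[
\sup_{\rho\in\widetilde\cP}\bp\Big(\cE(S_\bz)-\cE(S^\dagger)\ge\gamma T^{-\frac{1+2\rt}{1+2\rt+s}}
\ \text{ and }\
\|S_\bz-S^\dagger\|_\HS^2\ge\gamma T^{-\frac{2\rt}{1+2\rt+s}}\Big)\ge\frac13 .
\]
\end{enumerate}
\end{theorem}

The probabilities $1/4$ and $1/3$ are absolute constants. The bounds therefore survive the infimum over estimators, the lower limit in $T$ and the infimum over the parameters, which is the form stated in \cite{YS}.

\subsection{Nonlinear Targets and Best Linear Approximation}

Now let
\begin{equation}\label{nonlinear}
y=S^\dagger x+\delta(x)+\epsilon,
\end{equation}
with $x$ and $\epsilon$ as before. We assume that $S^\dagger$ minimizes $\cE$ over $\cB(\cH_1,\cH_2)$ and that $\nu^2=(\be\|\delta(x)\|^4)^{1/2}$ is finite. Model \eqref{linear} is the case $\delta=0$.

\begin{theorem}\label{thm:nonlinear}
Theorems \ref{thm:pred} and \ref{thm:est} hold for model \eqref{nonlinear}, with $C$ depending also on $\nu$.
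\end{theorem}

Substituting \eqref{bB} gives the following correspondence. By the Appendix, each step-size restriction in \cite{YS} implies \eqref{step}.
\begin{center}
\begin{tabular}{ll}
\toprule
Result of \cite{YS}&Contained in\\
\midrule
Theorems 2.2 and 2.3&Theorem \ref{thm:pred} with $b=2r-s$\\
Theorems 2.4 and 2.5&Theorem \ref{thm:pred} with $b=2\rt$\\
Theorems 2.6 and 2.7&Theorem \ref{thm:est}\\
Theorems 2.8 and 2.9&Theorem \ref{thm:lower}\\
Theorem 2.10&Theorem \ref{thm:nonlinear}\\
\bottomrule
\end{tabular}
\end{center}
At $s=1$, every prediction bound in \cite{YS} carries a factor $\log(T+1)$. Theorem \ref{thm:pred} removes it for constant step sizes, and for decaying step sizes under Assumption \ref{weak} with $r<1/2$.

\section{Error Decomposition and Basic Estimates}\label{sec:basic}

We work in model \eqref{nonlinear} under the assumptions of Theorem \ref{thm:pred}, with either type of step size and any $\theta\in(0,1)$.

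Let $\lambda_k$ be the positive eigenvalues of $L_C$, with orthonormal eigenvectors $\phi_k$. Since $x\perp\ker L_C$ almost surely, the iterates vanish on $\ker L_C$. So does $S^\dagger$, by regularity. If $L_C=0$, there is nothing to prove. Otherwise Jensen's inequality gives $c\ge1$, and hence $0\le2\eta_t\lambda_k\le1$. Either regularity condition, applied to each $\phi_k$, gives
\begin{equation}\label{source}
\sum_k\lambda_k^{-b}\|S^\dagger\phi_k\|^2\le B .
\end{equation}

Put $\xi=y-S^\dagger x$ and $\tau^2=\sigma^2+\sqrt c\,\nu^2$. For $A\in\cB(\cH_1,\cH_2)$, the quadratic $u\mapsto\cE(S^\dagger+uA)$ is minimal at $u=0$. Therefore
\begin{equation}\label{normal}
\be\langle\xi,Ax\rangle=0,\qquad
\cE(S^\dagger+A)-\cE(S^\dagger)=\be\|Ax\|^2=\sum_k\lambda_k\|A\phi_k\|^2 .
\end{equation}
Both errors thus decompose in terms of $a_{t,k}=\be\|(S_t-S^\dagger)\phi_k\|^2$:
\[
P_t:=\be[\cE(S_t)-\cE(S^\dagger)]=\sum_k\lambda_ka_{t,k},\qquad
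\be\|S_t-S^\dagger\|_\HS^2=\sum_ka_{t,k}.
\]

\begin{lemma}\label{lem:convex}
Let $K=2(cB+\tau^2)$. For all $k$ and $1\le t\le T$,
\begin{equation}\label{convex}
a_{t+1,k}\le(1-2\eta_t\lambda_k)\,a_{t,k}+2\eta_t\lambda_k\cdot\eta_tK .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the first $t-1$ samples, so that $A=S_t-S^\dagger$ is fixed. Drop the index of the $t$-th sample and put $u=\langle x,\phi_k\rangle$. By \eqref{sgd},
\[
(S_{t+1}-S^\dagger)\phi_k=A\phi_k-\eta_tu\,(Ax-\xi).
\]
We have $\be[uAx]=AL_C\phi_k=\lambda_kA\phi_k$. Also $\be[u\xi]=0$, by \eqref{normal} applied to the operators $f\otimes\phi_k$ with $f\in\cH_2$. Hence the conditional mean square of $(S_{t+1}-S^\dagger)\phi_k$ equals
\begin{equation}\label{exact}
(1-2\eta_t\lambda_k)\|A\phi_k\|^2+\eta_t^2\,\be\big[u^2\|Ax-\xi\|^2\big].
\end{equation}
Assumption \ref{moment} for $\phi_k\otimes\phi_k$ gives $\be u^4\le c\lambda_k^2$. Use Cauchy--Schwarz, Assumption \ref{moment} for $A$, and the fact that $\epsilon$ is centered and independent of $x$ to obtain
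\[
\be[u^2\|Ax\|^2]\le c\lambda_k\be\|Ax\|^2,\qquad
\be[u^2\|\xi\|^2]=\be[u^2\|\delta(x)\|^2]+\sigma^2\lambda_k\le\tau^2\lambda_k .
\]
Since $\|Ax-\xi\|^2\le2\|Ax\|^2+2\|\xi\|^2$, averaging \eqref{exact} over the earlier samples yields
\begin{equation}\label{raw}
a_{t+1,k}\le(1-2\eta_t\lambda_k)\,a_{t,k}+2\eta_t\lambda_k\cdot\eta_t(cP_t+\tau^2).
\end{equation}

We now show by induction on $t$ that $a_{t,k}\le a_{1,k}+\eta_*K$ for all $k$, which is clear for $t=1$. Note that $P_1\le B$, by \eqref{source} and $\lambda_k^{b+1}\le1$. If the claim holds at time $t$, then $P_t\le B+\eta_*K$ because $\sum_k\lambda_k\le1$. Thus
\[
cP_t+\tau^2\le K/2+c\eta_*K\le K,
\]
and \eqref{raw} gives \eqref{convex} at time $t$. The right side of \eqref{convex} is a convex combination of $a_{t,k}$ and $\eta_tK$, both of which are at most $a_{1,k}+\eta_*K$. This closes the induction.
\end{proof}

\begin{proposition}\label{prop:main}
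Let $h=T\eta_T$ and $V=\sum_{t=1}^T\eta_t^2$. Then
\begin{equation}\label{pred}
\be[\cE(S_{T+1})-\cE(S^\dagger)]\le B\Big(\frac{b+1}{eh}\Big)^{b+1}+2KQ\,Vh^{s-2}+2K\eta_T .
\end{equation}
If $b>0$, then also
\begin{equation}\label{est}
\be\|S_{T+1}-S^\dagger\|_\HS^2\le B\Big(\frac{b}{eh}\Big)^{b}+10KQ\,Vh^{s-1}.
\end{equation}
\end{proposition}

\begin{proof}
Let $n=\lfloor T/2\rfloor$. For $t\le n$, bound the factor $1-2\eta_t\lambda_k$ in \eqref{convex} by $1$. This gives $a_{n+1,k}\le a_{1,k}+2KV\lambda_k$. For $n<t\le T$ we have $\eta_T\le\eta_t\le2\eta_T$, so \eqref{convex} implies
\[
a_{t+1,k}-2K\eta_T\le(1-2\eta_t\lambda_k)(a_{t,k}-2K\eta_T).
\]
Hence $a_{T+1,k}\le\pi_ka_{n+1,k}+2K\eta_T(1-\pi_k)$, where $\pi_k=\prod_{t=n+1}^T(1-2\eta_t\lambda_k)\in[0,1]$. As $h\le2\sum_{t=n+1}^T\eta_t\le4h$, we have $1-4\lambda_kh\le\pi_k\le e^{-\lambda_kh}$. Therefore
\begin{equation}\label{coordinate}
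a_{T+1,k}\le e^{-\lambda_kh}(a_{1,k}+2KV\lambda_k)+2K\eta_T\min\{1,4\lambda_kh\}.
\end{equation}

To sum over $k$ we use \eqref{source}, Assumption \ref{decay} and the bound $\lambda^pe^{-\lambda h}\le(p/e)^ph^{-p}$ for $p\ge0$, with $0^0=1$. Note that $(p/e)^p\le1$ for $p\le2$. For \eqref{pred}, multiply \eqref{coordinate} by $\lambda_k$, take $p=b+1$ and $p=2-s$, and bound the minimum by $1$. For \eqref{est}, sum \eqref{coordinate} as it stands, take $p=b$ and $p=1-s$, and bound the minimum by $4(\lambda_kh)^s$. The last term then contributes at most $8KQ\eta_Th^s\le8KQVh^{s-1}$, because $\eta_Th=T\eta_T^2\le V$.
\end{proof}

\section{Convergence Analysis of Upper Bounds}\label{sec:upper}

It remains to insert the step sizes in Proposition \ref{prop:main}. That proposition holds in model \eqref{nonlinear}, so the two proofs below also establish Theorem \ref{thm:nonlinear}. The symbols $\lesssim$ and $\asymp$ hide constants of the same kind as $C$. For both types of step size, $\eta_T\asymp T^{-\theta}$ and $h\asymp T^{1-\theta}$. Moreover,
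\begin{equation}\label{V}
V\lesssim
\begin{cases}
T^{1-2\theta},&\text{for constant steps, or decaying steps with }\theta<\frac12,\\
\log(T+1),&\text{for decaying steps with }\theta=\frac12,\\
1,&\text{for decaying steps with }\theta>\frac12.
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
Since $\theta\le\frac{b+1}{b+2}$, we have $(b+1)(1-\theta)\ge\theta$. So the first and third terms of \eqref{pred} are $\lesssim T^{-\theta}$. In the three cases of \eqref{V}, the middle term is at most a constant times
\[
T^{-\theta-(1-s)(1-\theta)},\qquad T^{-\frac12-\frac{1-s}2}\log(T+1),\qquad T^{-(2-s)(1-\theta)},
\]
respectively. The first is at most $T^{-\theta}$. The second is $\lesssim T^{-1/2}$ if $s<1$, and gives the stated logarithm if $s=1$. The third arises only for decaying steps, where $\theta\le\frac{2-s}{3-s}$, and so it is at most $T^{-\theta}$.
\end{proof}

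\begin{proof}[Proof of Theorem \ref{thm:est}]
Here $b=2\rt>0$. For constant steps, and for decaying steps with $b<1-s$, we are in the first case of \eqref{V} and $\theta=(b+s)(1-\theta)$. The two terms of \eqref{est} are then $\lesssim T^{-b(1-\theta)}$ and $\lesssim T^{s(1-\theta)-\theta}$. Both powers equal $T^{-b/(1+b+s)}$. For decaying steps with $b\ge1-s$ we have $\theta=\frac12$. The two terms are then $\lesssim T^{-b/2}\le T^{-(1-s)/2}$ and $\lesssim T^{-(1-s)/2}\log(T+1)$.
\end{proof}

\section{Proofs of Minimax Lower Bounds}\label{sec:lower}

One family of distributions serves for both parts of Theorem \ref{thm:lower}. Given integers $m,d\ge1$, take orthonormal vectors $\phi_1,\dots,\phi_m\in\cH_1$ and $f_1,\dots,f_d\in\cH_2$. Put
\[
q=\min\{1,Q^{1/s}\},\qquad\lambda=qm^{-1/s},\qquad\mu=\frac{\sigma}{4\sqrt{dT\lambda}} .
\]
For $\iota\in\{-1,1\}^{d\times m}$, let $\rho_\iota$ be the law of $(x,S_\iota x+\epsilon)$, where
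\[
x=\sqrt\lambda\sum_{k=1}^mw_k\phi_k,\qquad
\epsilon=\frac\sigma{\sqrt d}\sum_{j=1}^dg_jf_j,\qquad
S_\iota=\mu\sum_{j,k}\iota_{jk}\,f_j\otimes\phi_k .
\]
The $w_k$ are uniform random signs, the $g_j$ are standard Gaussian, and all are independent.

Then $\be\|\epsilon\|^2=\sigma^2$ and $L_C=\lambda\sum_k\phi_k\otimes\phi_k$, so that $\Tr(L_C)=qm^{1-1/s}\le1$ and $\Tr(L_C^s)=q^s\le Q$. Assumption \ref{moment} holds with constant $3$, because the vectors $v_k=\sqrt\lambda A\phi_k$ satisfy
\begin{equation}\label{signs}
\be\Big\|\sum_kw_kv_k\Big\|^4=\Big(\sum_k\|v_k\|^2\Big)^2+2\sum_{k\ne l}\langle v_k,v_l\rangle^2\le3\Big(\sum_k\|v_k\|^2\Big)^2 .
\end{equation}
Finally, $S_\iota=(\lambda^{-p}S_\iota)L_C^p$ for every $p>0$. Thus $\rho_\iota\in\cP$ if $\lambda^{-r}\|S_\iota\|\le R$, and $\rho_\iota\in\widetilde\cP$ if $\lambda^{-\rt}\|S_\iota\|_\HS\le R$.

\begin{proposition}\label{prop:test}
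Draw $\iota$ uniformly, and then draw $\bz\sim\rho_\iota^{\otimes T}$. For every estimator $S_\bz$, with probability at least $1/3$,
\begin{equation}\label{bad}
\cE(S_\bz)-\cE(S_\iota)\ge\frac{\sigma^2m}{160\,T}
\qquad\text{and}\qquad
\|S_\bz-S_\iota\|_\HS^2\ge\frac{\sigma^2m^{1+1/s}}{160\,qT}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\widehat\iota_{jk}$ be the sign of $\langle S_\bz\phi_k,f_j\rangle$, where the sign of $0$ is $1$. The sample is determined by the input signs $w_{tl}$ and the numbers
\[
Y_{ti}=\frac{\sqrt d}\sigma\langle y_t,f_i\rangle=\frac1{4\sqrt T}\sum_{l=1}^m\iota_{il}w_{tl}+g_{ti},\qquad t\le T,\ i\le d .
\]
Fix $(j,k)$, and condition on the inputs and on all entries of $\iota$ except $\iota_{jk}$. The two values of $\iota_{jk}$ remain equally likely. Under them, $Y$ is Gaussian with identity covariance, and the two means are at distance $1/2$. The best test chooses the larger density, that is, the nearer mean. It errs when a standard Gaussian variable $g$ exceeds $1/4$. Hence
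\[
\bp(\widehat\iota_{jk}\ne\iota_{jk})\ge\bp(g>1/4)\ge\frac12-\frac1{4\sqrt{2\pi}}\ge\frac25 .
\]

Let $F\in[0,1]$ be the fraction of the $md$ signs that are guessed wrongly. Then $\frac25\le\be F\le\frac1{10}+\frac9{10}\bp(F\ge\frac1{10})$, so $\bp(F\ge\frac1{10})\ge\frac13$. A wrong sign at $(j,k)$ forces $|\langle(S_\bz-S_\iota)\phi_k,f_j\rangle|\ge\mu$. Therefore
\[
\sum_{k=1}^m\|(S_\bz-S_\iota)\phi_k\|^2\ge\mu^2mdF=\frac{\sigma^2mF}{16\,T\lambda}.
\]
The estimation error is at least the left side. By \eqref{normal}, the prediction error is $\lambda$ times the left side. So \eqref{bad} holds whenever $F\ge\frac1{10}$.
\end{proof}

In both parts below, $m$ is the integer part of a quantity that tends to infinity with $T$. We take $T_0$ so large that $m\ge1$, and then $m$ is at least half of that quantity.

\subsection{Minimax Lower Bound under Weak Regularity Condition}

\begin{proof}[Proof of Theorem \ref{thm:lower}(1)]
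Take $m=\lfloor(8R^2q^{1+2r}T/\sigma^2)^{s/(1+2r)}\rfloor$. The matrix $\iota^\top\iota/d$ is the average of $d$ independent, identically distributed $m\times m$ matrices with mean $I_m$, one for each row of $\iota$. Since $m$ is fixed, the law of large numbers provides a $d$ such that $\|\iota\|^2=\|\iota^\top\iota\|\le2d$ with probability at least $11/12$. This $d$ is available because $\dim\cH_2=\infty$. When $\|\iota\|^2\le2d$,
\[
\lambda^{-2r}\|S_\iota\|^2\le2d\mu^2\lambda^{-2r}=\frac{\sigma^2m^{(1+2r)/s}}{8q^{1+2r}T}\le R^2,
\]
so $\rho_\iota\in\cP$. By Proposition \ref{prop:test}, the events $\rho_\iota\in\cP$ and \eqref{bad} occur together with probability at least $\frac13-\frac1{12}=\frac14$. Hence \eqref{bad} has probability at least $\frac14$ under some fixed $\rho_\iota\in\cP$. Finally, $m/T$ is at least a positive constant times $T^{-(1+2r-s)/(1+2r)}$.
\end{proof}

\subsection{Minimax Lower Bound under Strong Regularity Condition}

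\begin{proof}[Proof of Theorem \ref{thm:lower}(2)]
Take $d=1$ and $m=\lfloor(16R^2q^{1+2\rt}T/\sigma^2)^{s/(1+2\rt+s)}\rfloor$. Every $\rho_\iota$ lies in $\widetilde\cP$, since
\[
\lambda^{-2\rt}\|S_\iota\|_\HS^2=m\mu^2\lambda^{-2\rt}=\frac{\sigma^2m^{(1+2\rt+s)/s}}{16q^{1+2\rt}T}\le R^2 .
\]
By Proposition \ref{prop:test}, \eqref{bad} has probability at least $\frac13$ under one of them. Up to positive constants, $m/T$ is at least $T^{-(1+2\rt)/(1+2\rt+s)}$ and $m^{1+1/s}/T$ is at least $T^{-2\rt/(1+2\rt+s)}$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:discussion}

The upper bounds of \cite{YS} reduce to the convex combination \eqref{convex}, and the lower bounds reduce to Proposition \ref{prop:test}. The applications in \cite[Section 3]{YS} use only the statements of the theorems, so they carry over unchanged. Our constants are uniform over $\cP$ and over $\widetilde\cP$. In the settings of Theorem \ref{thm:lower}, constant-step SGD therefore attains the minimax prediction rate at $s=1$ with no logarithmic loss.

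The estimation error for decaying step sizes at $s=1$ is left open in \cite[after Theorem 2.6]{YS} and, for scalar responses, in \cite{GGS}. The exact formula \eqref{exact} shows that no polynomial rate holds in model \eqref{linear} in this case.

\begin{proposition}
Let $\dim\cH_1=\infty$, $\cH_2\ne\{0\}$ and $\sigma>0$. There is a distribution following model \eqref{linear}, with $S^\dagger=0$ and satisfying Assumption \ref{moment} with $c=3$, such that for all $T\ge1$ and all step sizes $0<\eta_t\le1/2$,
\[
\be\|S_{T+1}-S^\dagger\|_\HS^2\ge\frac{\eta_1^2\sigma^2}{2\log(2T+2)} .
\]
\end{proposition}

\begin{proof}
Let $\lambda_k=1/\log(k+2)-1/\log(k+3)$ for $k\ge1$, so that $\sum_k\lambda_k<1$ and $\lambda_k\le1/k$. Take $x=\sum_k\sqrt{\lambda_k}\,w_k\phi_k$, with orthonormal $\phi_k$ and independent uniform signs $w_k$, and let $y=\epsilon$. Assumption \ref{moment} follows from \eqref{signs} by passing to the limit. The first step gives $a_{2,k}=\eta_1^2\sigma^2\lambda_k$, and \eqref{exact} gives $a_{t+1,k}\ge(1-\lambda_k)a_{t,k}$. For $k\ge2T$ it follows that $a_{T+1,k}\ge(1-T\lambda_k)a_{2,k}\ge a_{2,k}/2$. Summing over these $k$ proves the claim.
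\end{proof}

\appendix
\section*{Appendix: Comparison of the Step-Size Conditions}

This comparison is not used in the proofs. It confirms that \eqref{step} covers every step size allowed in \cite{YS}.

For constant steps, the theorems of \cite{YS} require $\eta_*\le e\theta/(1+14c)$, or $\eta_*\le e\theta/(1+42c)$ for nonlinear targets. Either gives $c\eta_*<e/14<1/2$.

For decaying steps, $\eta_1=\eta_*$. Condition (2.1) of \cite{YS} and its nonlinear counterpart both imply $3c\,c_5<1$. The constant $c_5=c_5(\eta_1,1,\theta)$ is defined in the proof of \cite[Proposition 4.5]{YS} as
\[
c_5=\frac{3^{2\theta}\eta_1^2}{\min\{1,\eta_1/(1-\theta)\}}\,c_4,
\]
and the constants given there satisfy $c_4\ge c_1\ge(1-2^{\theta-1})^{-1}$. Since $1-2^{\theta-1}\le1-\theta$, we obtain $c_5\ge\eta_1(1-\theta)c_4\ge\eta_1$. Hence $c\eta_*<1/3$.

\begin{thebibliography}{99}

\bibitem{assouad}
P.~Assouad.
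\newblock Deux remarques sur l'estimation.
\newblock {\em C. R. Acad. Sci. Paris S\'er. I Math.}, 296(23):1021--1024, 1983.

\bibitem{BM}
F.~Bach and E.~Moulines.
\newblock Non-asymptotic analysis of stochastic approximation algorithms for machine learning.
\newblock {\em Advances in Neural Information Processing Systems}, 24:451--459, 2011.

\bibitem{ge}
R.~Ge, S.~M. Kakade, R.~Kidambi, and P.~Netrapalli.
\newblock The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares.
\newblock arXiv:1904.12838, 2019.

\bibitem{GGS}
X.~Guo, Z.-C. Guo, and L.~Shi.
\newblock Capacity dependent analysis for functional online learning algorithms.
\newblock {\em Applied and Computational Harmonic Analysis}, 67:101567, 2023.

\bibitem{jain}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and A.~Sidford.
\newblock A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares).
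\newblock arXiv:1710.09430, 2017.

\bibitem{jin}
J.~Jin, Y.~Lu, J.~Blanchet, and L.~Ying.
\newblock Minimax optimal kernel operator learning via multilevel training.
\newblock arXiv:2209.14430, 2022.

\bibitem{kadri}
H.~Kadri, E.~Duflos, P.~Preux, S.~Canu, A.~Rakotomamonjy, and J.~Audiffren.
\newblock Operator-valued kernels for learning from functional response data.
\newblock {\em Journal of Machine Learning Research}, 17(20):1--54, 2016.

\bibitem{kovachki}
N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar.
\newblock Neural operator: Learning maps between function spaces with applications to PDEs.
\newblock {\em Journal of Machine Learning Research}, 24(89):1--97, 2023.

\bibitem{lu}
L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis.
\newblock Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators.
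\newblock {\em Nature Machine Intelligence}, 3(3):218--229, 2021.

\bibitem{meterez}
A.~Meterez, D.~Morwani, C.-A. Oncescu, J.~Wu, C.~Pehlevan, and S.~Kakade.
\newblock A simplified analysis of SGD for linear regression with weight averaging.
\newblock arXiv:2506.15535, 2025.

\bibitem{micchelli}
C.~A. Micchelli and M.~Pontil.
\newblock On learning vector-valued functions.
\newblock {\em Neural Computation}, 17(1):177--204, 2005.

\bibitem{mollenhauer}
M.~Mollenhauer, N.~M\"ucke, and T.~J. Sullivan.
\newblock Learning linear operators: Infinite-dimensional regression as a well-behaved non-compact inverse problem.
\newblock arXiv:2211.08875, 2022.

\bibitem{tsybakov}
A.~B. Tsybakov.
\newblock {\em Introduction to Nonparametric Estimation}.
\newblock Springer, New York, 2009.

\bibitem{varre}
A.~Varre, L.~Pillaud-Vivien, and N.~Flammarion.
\newblock Last iterate convergence of SGD for least-squares in the interpolation regime.
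\newblock {\em Advances in Neural Information Processing Systems}, 34:21581--21591, 2021.

\bibitem{wang}
J.-N. Wang, Z.~Huang, K.~Li, Z.~Wang, and L.~Wu.
\newblock Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency.
\newblock arXiv:2609.02728, 2026.

\bibitem{wu}
J.~Wu, D.~Zou, V.~Braverman, Q.~Gu, and S.~M. Kakade.
\newblock Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression.
\newblock In {\em International Conference on Machine Learning}, 2022. arXiv:2110.06198.

\bibitem{YS}
J.-Q. Yang and L.~Shi.
\newblock Stochastic gradient descent for operator learning in Hilbert spaces: Convergence rates and minimax lower bounds.
\newblock arXiv:2402.04691, 2024. Statement numbers refer to the revised version.

\bibitem{zou}
D.~Zou, J.~Wu, V.~Braverman, Q.~Gu, and S.~M. Kakade.
\newblock Benign overfitting of constant-stepsize SGD for linear regression.
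\newblock arXiv:2103.12692, 2021.

\end{thebibliography}

\end{document}
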